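\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{coro}[thm]{Corollary}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\Gr}{\mathrm{Gr}}
\newcommand{\csum}{\sideset{}{^*}\sum}
\newcommand{\cprod}{\sideset{}{^*}\prod}

\title{Berry--Esseen bounds for the area between prevalence-weighted Kaplan--Meier curves with arbitrary cohorts and censoring}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two stratified populations can be compared through the area between their prevalence-weighted Kaplan--Meier curves. This area is known to be asymptotically normal when there are a fixed number of cohorts, each followed to the time horizon. We prove a finite-sample normal approximation for the studentized area, with an absolute constant. It holds for any number of cohorts, for all event and censoring distributions, and under null and alternative hypotheses. Under a standard follow-up condition it gives the exact order of the worst-case error for every vector of prevalences. It also gives the rate $n^{-1/2}$ under uniform staggered entry, where the follow-up probability vanishes at the horizon. Finally, an observable adjustment of the critical value keeps the Type-I error below $\alpha+O(n^{-1/2})$ however sparse the cohorts are.
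\end{abstract}

\section{Introduction}

Studies of the time to an event usually end before every event has been seen. The product-limit estimator \cite{km} recovers the survival curve from such data, provided that censoring is unrelated to survival. In a population made up of cohorts, such as diagnostic groups or periods of entry, this may hold only within each cohort. One then estimates a curve in every cohort and averages the curves with the observed prevalences. Finer cohorts make independent censoring more plausible, but leave each curve resting on fewer individuals. How accurate is the resulting inference?

Pepe and Fleming \cite{pf} proposed integrated differences of survival curves as test statistics, and Murray and Tsiatis \cite{mt1,mt2} studied covariate-weighted curves and tests built from them. Motivated by the processing of disability claims, Heuser, Huynh and Chang \cite[Theorem 1]{hhc} derived a normal limit for the area between two prevalence-weighted curves. They assume the null hypothesis, continuous survival functions, a fixed number of cohorts, and a positive probability of remaining at risk to the end of each cohort's window. No rate is given.

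Several lines of work address parts of the question. For a single fixed distribution, there are limit theorems without the at-risk condition \cite{gill83,stute,akritas}, and Berry--Esseen bounds and Edgeworth expansions with it \cite{changrao,babu,chenlo}. Zhai and Hu \cite{zhaihu} treat stratum-standardized restricted means under general alternatives and randomization schemes, with a fixed number of strata and at-risk probabilities bounded below. Tenkorang, Duah and Nyarko \cite{tdn} obtain a limit theorem for a reweighted restricted mean under limited follow-up. Without censoring, Tian, Yang and Ding \cite{tyd} give Berry--Esseen bounds for post-stratification, and Zeng et al.\ \cite{zeng} quantify the bias caused by many categories. The general bounds for nonlinear and studentized statistics in \cite{chenshao,lsz} require an accurate approximation by a sum of independent terms, and this approximation deteriorates as cohorts or risk sets become small. We know of no Berry--Esseen bound for censored data that is uniform in both the cohort structure and the censoring law.

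We prove such a bound here, without linearizing the statistic. The main observation is that the interaction between two individuals is controlled by the reciprocal of the larger of their two risk sets, and vanishes between cohorts. By Hardy's inequality, the matrix of these reciprocals has bounded norm whatever the number and sizes of the cohorts.

\section{Statistical method}

For $i=1,2$, let $I_i$ index a sample of $n_i$ individuals from population $i$. Individual $j$ has a cohort label $Z_j$, taking one of $d\le\infty$ countably many values, an event time $T_j\ge0$ and a censoring time $T'_j\ge0$. We observe $Z_j$, $X_j=T_j\wedge T_j'$ and $\delta_j=1\{T_j\le T_j'\}$. We assume only that individuals are independent, that they are identically distributed within each population, and that $T_j$ and $T_j'$ are independent given $Z_j$.

A \emph{cell} is one cohort of one population. Its prevalence is $q^{(i)}_z$, and the survival functions of its event and censoring times are $S^{(i)}_{z,t}$ and $G^{(i)}_{z,t}$. Let $\hat q_z^{(i)}$ be the sample prevalence. Let $\hat S^{(i)}_{z,t}$ be the Kaplan--Meier curve of the cell, held constant after the last observation. For a horizon $0<\tau<\infty$, put
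\[
\hat\theta^{(i)}_t=\sum_z\hat q^{(i)}_z\hat S^{(i)}_{z,t},\qquad
\hat\Delta=\int_0^\tau\big(\hat\theta^{(1)}_t-\hat\theta^{(2)}_t\big)\dd t,
\]
and define $\theta^{(i)}_t$ and $\Delta$ by removing the hats. The statistic of \cite{hhc} is $\sqrt{n_1n_2/(n_1+n_2)}\,\hat\Delta$.

Order each cell by $X_j$. At ties, put events before censorings, and break the remaining ties at random. Write $l\prec j$ if $l$ precedes $j$ in the same cell, and let $Y_j=1+\#\{k:j\prec k\}$ be the number at risk. A star on a sum or product restricts it to censored individuals.

Let $\hat\phi^{(i)}_{z,t}=\int_{t\wedge\tau}^\tau\hat S^{(i)}_{z,r}\dd r$ and $\hat\phi^{(i)}=\sum_z\hat q^{(i)}_z\hat\phi^{(i)}_{z,0}$. We estimate the variance of $\hat\Delta$ by
\begin{equation}\label{eq:shat}
\hat s^2=\sum_{i,z}\Bigg\{\frac{\hat q_z^{(i)}}{n_i}\big(\hat\phi^{(i)}_{z,0}-\hat\phi^{(i)}\big)^2
+\big(\hat q^{(i)}_z\big)^2\sum_{j}\frac{\delta_j\rho_j\big(\hat\phi^{(i)}_{z,X_j}\big)^2}{Y_j(Y_j-1)}\Bigg\},
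\qquad \rho_j=\cprod_{l\prec j}\frac{(Y_l-1)^2}{Y_l(Y_l-2)},
\end{equation}
where $j$ runs over the members of the cell with $Y_j\ge2$. Replacing $\rho_j$ by $1$ gives the usual Greenwood-type estimator $\hat s_\Gr^2$. The factor $\rho_j\in[1,2]$ is a degrees-of-freedom correction, analogous to Bessel's. Put $s^2=\E\hat s^2$ and $s_\Gr^2=\E\hat s_\Gr^2$.

Two quantities govern the normal approximation. The first is the \emph{leverage} of individual $j\in I_i$,
\begin{equation}\label{eq:lev}
\ell_j=\frac1{n_i}\int_0^\tau\ \cprod_{l\prec j,\ X_l<t}\frac{Y_l}{Y_l-1}\ \dd t .
\end{equation}
The integrand is the reciprocal of the cell's estimated censoring curve, frozen when $j$ leaves observation. The second is the bias of each estimated area, $\beta_i=\E\int_0^\tau(\hat\theta^{(i)}_t-\theta^{(i)}_t)\dd t$, which is nonnegative. Set
\[
\Lambda=\Big(\E\sum_j\ell_j^4\Big)^{1/2},\qquad L=\frac{\Lambda}{s^2},\qquad b=\frac{\beta_1+\beta_2}{s}.
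\]
Thus $L$ is a Lyapunov ratio. Our main result follows, with $\Phi$ the standard normal distribution function.

\begin{thm}\label{thm:main}
There is an absolute constant $C$ with the following property. Suppose that $n_1,n_2\ge10$ and $s>0$. For any $\Delta_0\in\mathbb R$, with $c=(\Delta-\Delta_0+\beta_1-\beta_2)/s$,
\begin{equation}\label{eq:main}
\sup_x\big|\P\{\hat\Delta-\Delta_0\le x\hat s\}-\Phi(x-c)\big|\le C\big\{(1+|c|)L+(bL)^{2/3}\big\}.
\end{equation}
In particular,
\begin{equation}\label{eq:BE}
\cD:=\sup_x\big|\P\{\hat\Delta-\Delta\le x\hat s\}-\Phi(x)\big|\le C(L+b).
\end{equation}
The bound \eqref{eq:main} also holds with $\hat s_\Gr$ in place of $\hat s$ and $\Phi(xs_\Gr/s-c)$ in place of $\Phi(x-c)$. Moreover $0\le1-s_\Gr^2/s^2\le2\sqrt d\,L$.
\end{thm}

When cohorts are very sparse, $b$ is large and the ordinary test can fail. The bias arises where a curve is extended past the last observation $X^{(i)}_{z,\max}$ of its cell. The total area of these extensions,
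\[
\hat A=\sum_{i,z}\hat q_z^{(i)}\,\hat\phi^{(i)}_{z,X^{(i)}_{z,\max}},
\]
is observable. Allowing for it, in the spirit of inference under partial identification \cite{im}, removes the bias term from the error bound. Let $\kappa_i$ be the variance of $\E[T\wedge\tau\mid Z,X,\delta]$ in population $i$, and put $s_0^2=\kappa_1/n_1+\kappa_2/n_2$.

\begin{thm}\label{thm:honest}
Let $0<\alpha<1$ and $x_\alpha=\Phi^{-1}(1-\alpha/2)$. There is a constant $C_\alpha$, depending only on $\alpha$, such that for $n_1,n_2\ge10$,
\[
\P\big\{|\hat\Delta-\Delta|>x_\alpha\hat s+2\hat A\big\}\le\alpha+\frac{C_\alpha\Lambda}{\max(s^2,s_0^2)}.
\]
\end{thm}

If every nonempty cell has a member followed to $\tau$, then $\hat A=0$ and the adjustment changes nothing. Both theorems are proved in Appendix~\ref{s:proof}.

The variance in \cite{hhc}, unlike \eqref{eq:shat}, pools the two samples within each cohort. This is appropriate if $S^{(1)}_z=S^{(2)}_z$ for all $z$, but not under the weaker hypothesis $\theta^{(1)}=\theta^{(2)}$. For example, suppose that there is no censoring before $\tau$. Let population 1 have two equally likely cohorts with continuous laws $P_1,P_2$. Let both cohorts of population 2 have law $\bar P=(P_1+P_2)/2$, with prevalences $1-\epsilon$ and $\epsilon$, and let $n_2/n_1=\epsilon^2$. The true limiting variance of the statistic of \cite{hhc} is $\Var_{\bar P}(T\wedge\tau)$, while the pooled formula tends to $\Var_{P_1}(T\wedge\tau)$ as $\epsilon\to0$.

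\section{Analytical investigation}\label{s:invest}

We now express the bounds through the underlying distributions and examine their sharpness. The proofs are in Appendix~\ref{s:comp}. Define
\[
\Omega_i=\sum_zq_z^{(i)}\int_0^1\bigg(\int_0^\tau\frac{\dd t}{\max(G^{(i)}_{z,t},u,1/n_i)}\bigg)^4\dd u,
\qquad \Lambda_0=\Big(\frac{\Omega_1}{n_1^3}+\frac{\Omega_2}{n_2^3}\Big)^{1/2}.
\]

\begin{coro}\label{cor:explicit}
We have $\Lambda\le5\Lambda_0$ and
\begin{equation}\label{eq:bias}
\beta_i\le\sum_zq^{(i)}_z\int_0^\tau\big(1-q^{(i)}_zS^{(i)}_{z,t}G^{(i)}_{z,t}\big)^{n_i-1}\dd t .
\end{equation}
If $n_1,n_2\ge10$ and $s_0>0$, then $\cD\le C\{\Lambda_0/s_0^2+(\beta_1+\beta_2)/s_0\}$ with an absolute constant $C$.
\end{coro}

For the rest of this section, take $\tau=1$, $n=\min(n_1,n_2)\ge10$ and $\beta=\beta_1+\beta_2$, and assume $\kappa_1,\kappa_2\ge\kappa>0$. Constants may depend on $\kappa$, $\alpha$ and the parameters $\gamma\in(0,1]$ and $\nu$ below. They do not depend on $d$, on the prevalences or on $n_1/n_2$.

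\subsection{Evaluating power and coverage under vanishing follow-up}

If entry is uniform over a study of length $1$, then $G_{t}=1-t$ and nobody is followed to the horizon. This case is excluded in \cite{hhc,zhaihu}.

\begin{coro}\label{cor:stagger}
{\rm(i)} Suppose that $G^{(i)}_{z,t}\ge\gamma(1-t)$ for all $i,z$ and $t<1$. Then the interval $\hat\Delta\pm(x_\alpha\hat s+2\hat A)$ covers $\Delta$ with probability at least $1-\alpha-Cn^{-1/2}$. If $\beta$ and $1/n$ are small enough, then $s\asymp n^{-1/2}$ and the right side of \eqref{eq:main} is at most
\[
C\{(1+|c|)n^{-1/2}+\beta^{2/3}\}.
\]
Hence, if $n\to\infty$ and $\beta\to0$, then $\cD\to0$ if and only if $\sqrt n(\beta_1-\beta_2)\to0$.

{\rm(ii)} Suppose that $S^{(i)}_{z,t}\ge\gamma$ and $G^{(i)}_{z,t}\ge\gamma(1-t)^\nu$ for all $i,z$ and $t<1$, where $1\le\nu<2$. Then
\[
\cD\le Cd^{1/\nu}n^{1/2-1/\nu}.
\]
\end{coro}

With $\Delta_0=0$, part (i) shows that the one-sided test $\hat\Delta>x\hat s$ has power $\Phi(c-x)$, up to the stated error. With $d$ fixed and $\nu=1$, part (ii) gives the studentized form of the limit theorem of \cite{hhc} at the rate $n^{-1/2}$, under weaker hypotheses. By Theorem~\ref{thm:main}, this rate then also holds for $\hat s_\Gr$.

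\subsection{Evaluating Type-I error with many cohorts}

Fix $\gamma\le1/4$, $\kappa\le1/72$ and a prevalence vector $q$. Let $\mathcal P(q)$ be the class of pairs of populations, both with prevalences $q$, such that $\theta^{(1)}=\theta^{(2)}$, $\kappa_i\ge\kappa$, and $S^{(i)}_{z,t}G^{(i)}_{z,t}\ge\gamma$ whenever $t<1$ and $S^{(i)}_{z,t}>0$.

\begin{thm}\label{thm:sharp}
For $n_1=n_2=n\ge10$ and every $q$,
\[
\sup_{\mathcal P(q)}\cD\asymp\min\Big\{1,\ \frac1{\sqrt n}+\sqrt n\sum_zq_z(1-\gamma q_z)^{n-1}\Big\}.
\]
If $q$ is uniform, $d\le n/(8\log n)$ and $n$ is large, then some member of $\mathcal P(q)$ has $\cD\le Cn^{-1/2}$, while the corresponding error for $\hat s_\Gr$ is at least $d/(Cn)-Cn^{-1/2}$.
\end{thm}

So both terms of \eqref{eq:BE} are attained. For equal prevalences the error remains $O(n^{-1/2})$ throughout $\mathcal P(q)$ up to $d=\gamma(n-1)/\log n$. The factor $\rho_j$ is needed for this rate once $d\gg\sqrt n$.

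\section{Discussion and Conclusion}

Theorem~\ref{thm:main} replaces a limit theorem for a fixed collection of well-observed cohorts by an inequality that holds throughout the model. It identifies the effect of sparse cohorts as a shift of the normal curve by the standardized bias. Theorem~\ref{thm:honest} protects the test against this shift using the data alone.

The results have limitations. The constants have not been evaluated, so the bounds give orders of error and not numerical guarantees for a particular study. The horizon is finite and nonrandom. The leverage \eqref{eq:lev} allows for the worst event-time law, so $L$ can be conservative when events are rare, and for a particular fixed law the limit theorems of \cite{gill83,stute,akritas} may apply when our bound is not small. Theorem~\ref{thm:sharp} concerns this statistic and not all possible tests. Relative error bounds for small $P$-values, which matter when many conditions are screened, would be a natural next step.

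\appendix
\section{Proof of the main theorem}\label{s:proof}

We restate the theorem in a form that also serves for Theorem~\ref{thm:honest}. Throughout this appendix $n_1,n_2\ge10$, and $C$ and $O(\cdot)$ involve only absolute constants.

\begin{thm}\label{thm:core}
Let either $\vartheta=0$ and $\bar\beta=\beta_1+\beta_2$, or $\vartheta=2$ and $\bar\beta=\E\hat A$. Put $F=\hat\Delta-\Delta_0-\vartheta\hat A$ and $\cE=(\bar\beta\Lambda)^{2/3}$. If $s>0$ and $c=\E F/s$, then
\[
\sup_x|\P\{F\le x\hat s\}-\Phi(x-c)|\le C\{(1+|c|)\Lambda+\cE\}/s^2 .
\]
The same holds with $\hat s_\Gr s/s_\Gr$ in place of $\hat s$.
\end{thm}

\paragraph{Overview of the proof.}
We write $\hat\Delta-\Delta$ as a sum of dependent terms, each centered given all other individuals, minus one boundary term per cell. Lemmas~\ref{lem:jack}--\ref{lem:quad} give deterministic bounds on the effect of deleting an individual. Lemmas~\ref{lem:mart}--\ref{lem:mom} control the boundary terms and the second moments. Lemma~\ref{lem:stein} converts these estimates into a normal approximation.

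The weights below are those of Efron's redistribution to the right \cite{efron}. The summands have the augmented inverse-weighting form of Robins and Rotnitzky \cite{rr}, and their centered sum over a cell is an integral of Gill's martingale \cite{gill80}. The deletion differences are pseudo-observations \cite{akr}. Operators of Hardy type appear in survival analysis in \cite{ej}. The last step adapts Stein's method as developed in \cite{chat,cr,chenshao}.

\subsection{Preliminaries and Notation}

\paragraph{Ties.}
Attach independent uniform variables $\upsilon_j,\upsilon_j'$ to each individual, and order the triples $(T_j,0,\upsilon_j)$ and $(T_j',1,\upsilon_j')$ lexicographically. This realizes our tie-breaking rule. In a given cell the two triples are independent and have atomless laws. The sum of their distribution functions maps them into $[0,2]$ and almost surely preserves their order. On this \emph{new clock}, event and censoring times are independent and continuously distributed, and the time lost $(\tau-T)_+$ is a nonincreasing function of the event time.

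Let $m(t)$ be the mean time lost in the cell, given that the event occurs after $t$ on the new clock. Let $m_k$ be its value when $k$ leaves observation. Put
\[
v_k=(\tau-X_k)_+,\qquad p_k=\delta_kv_k+(1-\delta_k)m_k .
\]
Then $m_k,p_k\in[0,v_k]$, and $v_k$ is nonincreasing along a cell. Let $\mu_i$ be the mean time lost in population $i$, and put $a_k=(-1)^i/n_i$ for $k\in I_i$.

\paragraph{Deletion.}
Let $O_j$ collect all the variables of individual $j$. A superscript $(j)$ means that a quantity is recomputed without $j$, with the normalizing constants $n_i$ and $a_k$ unchanged. Write $\nabla_jA=A-A^{(j)}$. For an array $x=(x_j)$, let $\|x\|_p^p=\sum_j|x_j|^p$ and $[x]_p=(\E\|x\|_p^p)^{1/p}$. Thus $[\ell]_4^2=\Lambda$.

We use two classical inequalities. Since $A^{(j)}$ does not depend on $O_j$, the Efron--Stein inequality \cite[Theorem 3.1]{blm} gives $\Var A\le[\nabla A]_2^2$. Next, let $H_{jk}=1/\max(Y_j,Y_k)$ if $j$ and $k$ share a cell, and $H_{jk}=0$ otherwise. In each cell the $Y_j$ are distinct positive integers. Hardy's inequality and its dual \cite[Chapter 9]{hlp}, applied cell by cell, therefore give
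\begin{equation}\label{eq:hardy}
\|Hx\|_p\le\Big(\frac p{p-1}+p\Big)\|x\|_p,\qquad1<p<\infty .
\end{equation}

\paragraph{Lists.}
The following definitions apply to a cell or to any ordered sublist $\cL$ of it, with risk sets computed within $\cL$. Let $\cL_k$ be the list of successors of $k$, and put
\[
W_k=\cprod_{l\prec k}\frac{Y_l}{Y_l-1},\qquad K(\cL)=\sum_{k\in\cL}\delta_kW_kv_k,\qquad
\bar K(\cL)=\frac{K(\cL)}{|\cL|},\qquad\hat m_k=\bar K(\cL_k),
\]
with $\bar K(\emptyset)=0$. The Kaplan--Meier mass of $k$ is $\delta_kW_k/|\cL|$, so the area under the curve is $\tau-\bar K(\cL)$. If $l$ is the first member of $\cL$, then
\begin{equation}\label{eq:rec}
\bar K(\cL)=\hat m_l+\delta_l(v_l-\hat m_l)/Y_l .
\end{equation}
By induction, $0\le\hat m_k\le v_k$.

With $w_l=W_l/(Y_l-1)$ for $Y_l\ge2$, we have
\[
W_k=1+\csum_{l\prec k}w_l,\qquad\lambda_k:=n_i\ell_k=\tau+\csum_{l\prec k}w_lv_l\ \ge\ W_kv_k .
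\]
For any numbers $f_l\in[0,v_l]$, define
\begin{equation}\label{eq:psi}
\Psi_k(f)=W_kf_k-\csum_{l\prec k}w_lf_l .
\end{equation}
Both terms lie in $[0,\lambda_k]$, so $|\Psi_k(f)|\le\lambda_k$.

For $Y_k\ge2$, put
\[
U_k=\rho_kW_k^2=\cprod_{l\prec k}\frac{Y_l}{Y_l-2},\qquad\omega_k=\sqrt{U_k(1-1/Y_k)},
\]
and put $\omega_k=0$ if $Y_k=1$. The telescoping product
\begin{equation}\label{eq:tele}
\prod_{r>y}\frac{(r-1)^2}{r(r-2)}=\frac y{y-1}\qquad(y\ge2)
\end{equation}
shows that $1\le\rho_k\le Y_k/(Y_k-1)$, and hence that
\begin{equation}\label{eq:omega}
W_k\sqrt{1-1/Y_k}\le\omega_k\le W_k .
\end{equation}

\subsection{Leave-one-out framework}

For $k\in I_i$ with cell $\cL$, let $J_k=K(\cL)-K(\cL\setminus k)$, and define
\begin{align*}
\xi_k&=a_k(\Psi_k(p)-\mu_i),& D_k&=a_k(J_k-\mu_i),\\
u_k&=a_k(\bar K(\cL)-\mu_i),& e_k&=|a_k|\delta_k\omega_k(v_k-\hat m_k).
\end{align*}
Put $F_i=\sum_{k\in I_i}u_k$. Then $\hat\Delta-\Delta=F_1+F_2$ and $\nabla_j(F_1+F_2)=D_j$. At an event $k$ we have $\hat\phi^{(i)}_{z,X_k}=W_k(Y_k-1)(v_k-\hat m_k)/|\cL|$. Hence \eqref{eq:shat} reads
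\begin{equation}\label{eq:V}
\hat s^2=\sum_k(u_k^2+e_k^2)-\sum_iF_i^2/n_i .
\end{equation}
We use these expressions to define the deleted versions of $\hat\Delta-\Delta$ and $\hat s^2$.

A censored $l$ has $Y_l-1$ successors, so its contributions to $\sum_k\Psi_k(p)$ cancel unless it is last. Therefore
\begin{equation}\label{eq:M}
M:=\sum_k\xi_k=\hat\Delta-\Delta+B,\qquad B=\sum_{k:\,Y_k=1}a_k(1-\delta_k)W_kp_k .
\end{equation}
The same identity holds within each population, say $M_i=F_i+B_i$. Note also that $\hat A=\sum_{k:\,Y_k=1}|a_k|(1-\delta_k)W_kv_k$.

\begin{lem}\label{lem:jack}
{\rm(a)} $J_k=\Psi_k(f)$, where $f_l=\delta_lv_l+(1-\delta_l)\bar K(\cL_l\setminus k)$.

{\rm(b)} $|D_k-u_k|\le2e_k+3(He)_k+2|a_k|(1-\delta_{k'})W_{k'}\hat m_{k'}$. The last term is present only when $Y_k=1$ and $k$ has an immediate predecessor $k'$.
\end{lem}

\begin{proof}
Start with the list that begins at $k$, and put the earlier members in front one at a time.

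(a) The identity holds at the start by \eqref{eq:rec}. Putting an event in front changes neither side. Put a censored $l$ in front, with $Y_l=y$. The old value of $J_k$ is $J=K(\cL_l)-(y-2)f_l$. The new value is
\[
\frac y{y-1}K(\cL_l)-(y-1)f_l=\frac y{y-1}J-\frac{f_l}{y-1},
\]
and \eqref{eq:psi} changes in the same way.

(b) Follow the quantity $J_k-\bar K(\cL)=(|\cL|-1)\{\bar K(\cL)-\bar K(\cL\setminus k)\}$. It starts at $\delta_k(1-1/Y_k)(v_k-\hat m_k)$. An event $l$ subtracts $(v_l-\hat m_l)/Y_l$ from it. A censored $l$ multiplies it by $(Y_l-1)/(Y_l-2)$ if $Y_l\ge3$, and resets it to $\hat m_l$ if $Y_l=2$. A term introduced at a member $l$ with $Y_l\ge2$ is thus multiplied in total by $\rho_lW_l\le2W_l$. Now use \eqref{eq:omega}.
\end{proof}

Call an array $x$ \emph{regular} if $x_k$ is computed from the cell of $k$ and, for every data set and all $j\ne k$,
\[
|x_k|\le C\ell_k,\qquad|\nabla_jx_k|\le C(\ell_j+\ell_k)H_{jk}.
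\]
Sums of regular arrays are regular. So are their images under $1$-Lipschitz functions that vanish at $0$.

\begin{lem}\label{lem:reg}
If $j\ne k$ share a cell, then
\begin{equation}\label{eq:ratio}
W_k^{(j)}/W_k\ \text{ and }\ \ell_k^{(j)}/\ell_k\ \text{ lie in }\ [1-H_{jk},(1-H_{jk})^{-1}]\subset[1/2,2].
\end{equation}
The arrays $\xi,D,u,e$ are regular, and so is the version of $e$ with $\rho_k$ replaced by $1$.
\end{lem}

\begin{proof}
The size bounds follow from \eqref{eq:psi}, \eqref{eq:omega}, Lemma~\ref{lem:jack}(a) and $\mu_i\le\tau\le\lambda_k$. Put $y=\max(Y_j,Y_k)\ge2$.

\emph{Weights.} Deleting $j$ removes its own factor from $W_k$, if there is one, in which case $Y_j=y$. It also multiplies the factor of each censored $l$ that precedes both $j$ and $k$ by $(Y_l-1)^2/\{Y_l(Y_l-2)\}$, and here $Y_l>y$. The same applies to the integrand in \eqref{eq:lev}. So \eqref{eq:tele} gives \eqref{eq:ratio}.

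We also have $|\nabla_j\omega_k|\le CW_k/y$. If $k\prec j$, this follows from \eqref{eq:omega} and \eqref{eq:ratio}. If $j\prec k$, then $Y_k$ is unchanged and we may assume $Y_k\ge2$. Only the factors of $\rho_k$ with $l\preceq j$ change, and by \eqref{eq:tele} their product is $1+O(1/y)$ before and after deletion. The argument also covers the version with $\rho_k=1$.

\emph{The array $\xi$.} For $l\prec k$ with $l\ne j$, \eqref{eq:ratio} gives $w_l^{(j)}=w_l(1+O(1/y))$. If $j\prec k$ is censored, its own term in \eqref{eq:psi} is at most $w_jv_j\le2\lambda_k/y$. Thus, for fixed $f_l\in[0,v_l]$,
\begin{equation}\label{eq:psidiff}
|\Psi_k(f)-\Psi_k^{(j)}(f)|\le C\lambda_k/y .
\end{equation}
Since $p_l$ depends only on $O_l$, the array $\xi$ is regular.

\emph{The arrays $u$ and $e$.} For any list that contains $j$,
\[
\bar K(\cL)-\bar K(\cL\setminus j)=\{J_j-\bar K(\cL\setminus j)\}/|\cL| .
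\]
Hence $|\nabla_ju_k|\le2\ell_j/y$. Now apply the identity to $\cL_l$, where $l\prec j$. Its weights are those of the full cell divided by a common number that is at least $W_l$. By Lemma~\ref{lem:jack}(a), its $J_j$ is at most $\lambda_j/W_l$ in absolute value. Also $\bar K(\cL_l\setminus j)\le v_l\le\lambda_j/W_l$. Therefore, for $l\neq j$,
\begin{equation}\label{eq:tail}
|\nabla_j\hat m_l|\le\frac{4\lambda_j}{W_lY_l}\,1\{l\prec j\}.
\end{equation}
Together with the bound on $\nabla_j\omega_k$, this shows that $e$ is regular.

\emph{The array $D$.} Let $f$ and $f'$ be given by Lemma~\ref{lem:jack}(a) for $\cL$ and $\cL\setminus j$. By \eqref{eq:psidiff} it suffices to bound $\Psi^{(j)}_k(f)-\Psi^{(j)}_k(f')$. Apply \eqref{eq:tail} in the list $\cL\setminus k$ when $l\prec k$, and in $\cL$ when $l=k$. With \eqref{eq:ratio}, this gives $|f_l-f_l'|\le C\lambda_j1\{l\prec j\}/(W_lY_l)$. The coefficient of $f_k$ is at most $2W_k$, and that of $f_l$ is at most $CW_l/Y_l$ in absolute value. The difference is thus at most
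\[
C\lambda_j\Big(\frac{1\{k\prec j\}}{Y_k}+\sum_{r>y}r^{-2}\Big)\le\frac{C\lambda_j}y.\qedhere
\]
\end{proof}

\begin{lem}\label{lem:quad}
Let $A=\sum_kx_kx'_k$ with $x,x'$ regular, or let $A$ be $\hat s^2$ or $\hat s_\Gr^2$. Then $\Var A\le[\nabla A]_2^2\le C\Lambda^2$.
\end{lem}

\begin{proof}
In the first case, regularity and \eqref{eq:ratio} give
\[
|\nabla_jA|\le C\{\ell_j^2+\ell_j(H\ell)_j+(H\ell^2)_j\}.
\]
By H\"older's inequality and \eqref{eq:hardy} with $p=4$ and $p=2$, we get $\|\nabla A\|_2\le C\|\ell\|_4^2$. For the variance estimators use \eqref{eq:V}. Since $|F_i|,|F_i^{(j)}|\le\tau$, we have $|\nabla_j(F_i^2/n_i)|\le2\tau|D_j|/n_i\le C\ell_j^2$ for $j\in I_i$.
\end{proof}

\subsection{Convergence Theorems}

\begin{lem}\label{lem:mart}
We have $\E[\xi_k\mid O_j,\,j\ne k]=0$, and $\E\xi_j\xi_k=0$ for $j\ne k$. Conditionally on the cohort labels, $\Psi_k(p)$ has mean $m(0)$, and
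\begin{equation}\label{eq:iso}
\Cov(\Psi_j(p),\Psi_k(p))=1\{j=k\}\,\E\,\delta_kW_k^2(v_k-m_k)^2 .
\end{equation}
Moreover $\E M^2\ge s_0^2$.
\end{lem}

\begin{proof}
Condition on the labels, so that cells are independent, and use the new clock. Let $\pi_k(t)$ be the conditional mean of the time lost by $k$, given what has been observed by time $t$. It equals $m(t)$ before $k$ leaves observation and $p_k$ afterwards. These are independent bounded martingales of finite variation. The only jump of $\pi_k$ is $\delta_k(v_k-m_k)$, and no two of them jump together.

Let $W(t)$ be $1$ plus the sum of $w_l$ over the censored $l$ with $Y_l\ge2$ who leave before $t$. This process is bounded and predictable, and
\[
\Psi_k(p)-m(0)=p_k-m(0)+\csum_{l\prec k}w_l(p_k-m_l)=\int W\dd\pi_k .
\]
The isometry for martingale integrals gives \eqref{eq:iso}. While $k$ is at risk, $W(t)$ has the value that it would have if $k$ were last in the cell, and this value depends only on the other members. Hence the integral also has mean zero given all other individuals.

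Averaging over the independent labels gives the first two claims. For the last claim, $W_k\ge1$ and \eqref{eq:iso} give $\E\xi_k^2\ge a_k^2\Var p_k=\kappa_i/n_i^2$.
\end{proof}

It follows from \eqref{eq:M} that $\beta_i=\E|B_i|\ge0$ and $\beta_1+\beta_2\le\E\hat A$.

Define $\zeta_k'=|a_k|(1-\delta_k)W_kp_k$ if $\vartheta=0$, and $\zeta_k'=|a_k|(1-\delta_k)W_kv_k$ if $\vartheta=2$. In both cases $\zeta'_k\le\ell_k$ and $\bar\beta=\E\sum_k\zeta_k'1\{Y_k=1\}$. Put
\[
\zeta_k=\zeta_k'1\{Y_k\le2\},\qquad h=H\zeta .
\]
Deleting a member with $Y_j\ge2$ changes the weight of the last member by a relative amount at most $2/Y_j$. Deleting the last member makes its predecessor last, with at most twice its former weight. Consequently
\begin{equation}\label{eq:gradB}
|\nabla_jB|+\vartheta|\nabla_j\hat A|\le Ch_j .
\end{equation}

\begin{lem}\label{lem:edge}
We have $[h]_4\le C[\ell]_4$ and $[h]_{4/3}[\ell]_4\le C\cE$. In particular,
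\[
\E\sum_j(\zeta_j+h_j)(\ell_j+h_j)\le C\cE .
\]
\end{lem}

\begin{proof}
By \eqref{eq:hardy}, H\"older's inequality and $\zeta_k\le\ell_k$, it suffices to show that
\begin{equation}\label{eq:edge}
\E\sum_k\zeta_k^{4/3}\le C\bar\beta^{8/9}\Big(\E\sum_k\ell_k^4\Big)^{1/9}.
\end{equation}
For the terms with $Y_k=1$ this is H\"older's inequality.

For the others, condition on $O_k$. Then $Y_k-1$ is binomial with $n_i-1\ge9$ trials. Write $P_y=\P\{Y_k=y\mid O_k\}$. The binomial formula and $\binom{n_i-1}9\ge\{(n_i-1)/9\}^9$ give
\[
P_2\le9P_1^{8/9}P_{10}^{1/9}.
\]
Assume $P_2>0$. Given also $Y_k=y$, the $n_i-y$ other members of the population who are not successors of $k$ are an independent sample from a law that does not depend on $y$. We can therefore couple the conditional samples for $y=1,2,10$ so that, up to relabeling, they differ by at most nine replacements. By \eqref{eq:ratio}, each replacement changes $\zeta'_k$ by a factor of at most $4$. H\"older's inequality now gives
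\[
\E\big[(\zeta'_k)^{4/3}1\{Y_k=2\}\mid O_k\big]
\le C\,\E\big[\zeta_k'1\{Y_k=1\}\mid O_k\big]^{8/9}\,\E\big[(\zeta_k')^41\{Y_k=10\}\mid O_k\big]^{1/9}.
\]
Integrate over $O_k$, sum over $k$, and use H\"older's inequality once more to obtain \eqref{eq:edge}.
\end{proof}

\begin{lem}\label{lem:mom}
We have
\[
|\E M^2-s^2|+\Big|\E\sum_k\xi_kD_k-s^2\Big|\le C(\Lambda+\cE),\qquad
\E\sum_k(\xi_k^2+D_k^2)\le C(s^2+\Lambda+\cE).
\]
\end{lem}

\begin{proof}
For a nonempty list, define the completed mean $\tilde K(\cL)=|\cL|^{-1}\sum_k\Psi_k(p)$. It differs from $\bar K(\cL)$ only by giving a censored last member the value $p_k$. Define $\tilde m_k,\tilde u_k,\tilde e_k$ with $\tilde K$ in place of $\bar K$, and with $\tilde e_k=0$ if $Y_k=1$. Then $0\le\tilde m_k\le v_k$.

At an event $k$ with $Y_k\ge2$, we have $|a_k|W_k|\tilde m_k-\hat m_k|\le\zeta_{\rm last}/(Y_k-1)$. Likewise $|\tilde u_k-u_k|\le\zeta_{\rm last}/|\cL|$ for every $k$. Thus $|\tilde u_k-u_k|+|\tilde e_k-e_k|\le3h_k$, and Lemma~\ref{lem:edge} yields
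\begin{equation}\label{eq:tilde}
\E\sum_k\big|\tilde u_k^2+\tilde e_k^2-u_k^2-e_k^2\big|\le C\cE .
\end{equation}
By orthogonality, $\E M_i^2\le C\E\sum_{k\in I_i}\ell_k^2\le C\sqrt{n_i}\,\Lambda$. Also $B_i^2/n_i\le\sum_k\zeta_k^2$. Hence
\begin{equation}\label{eq:center}
\E F_i^2/n_i\le C(\Lambda+\cE).
\end{equation}

Now condition on the labels and consider a cell of size $y\ge2$. Name its members by their risk sets $r=y,\dots,1$. Let $\mathcal G_r$ be generated by the exit times and types of the members before $r$. Given $\mathcal G_r$, the last $r$ members are an ordered independent sample, conditioned to have both times beyond the previous exit. This conditioning preserves independent censoring, so Lemma~\ref{lem:mart} applies to them.

Let $\sigma_r^2$ be the variance of their completed mean given $\mathcal G_r$. Since $(r-1)W_{r-1}=(r-\delta_r)W_r$, \eqref{eq:iso} gives, for $r\ge2$,
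\[
r^2\sigma_r^2=\E\big[\delta_r(v_r-m_r)^2+(r-\delta_r)^2\sigma_{r-1}^2\mid\mathcal G_r\big].
\]
Given $\mathcal G_{r-1}$, the variable $\tilde m_r$ has mean $m_r$ and variance $\sigma_{r-1}^2$. Also $(r-\delta_r)^2-\delta_r=r(r-2\delta_r)$. Multiplying by $\omega_r^2=U_r(r-1)/r$, we obtain
\[
r(r-1)U_r\sigma_r^2=\E\big[n_i^2\tilde e_r^2+(r-1)(r-2\delta_r)U_r\sigma_{r-1}^2\mid\mathcal G_r\big].
\]
For $r\ge3$ we have $(r-2\delta_r)U_r=(r-2)U_{r-1}$, so these identities telescope:
\[
y(y-1)\sigma_y^2=n_i^2\,\E\sum_r\tilde e_r^2+2\,\E(1-\delta_2)U_2\sigma_1^2 .
\]
By Lemma~\ref{lem:mart}, the left side equals $n_i^2\,\E\sum_r(\xi_r^2-\tilde u_r^2)$. In the last term, $U_2\le2W_2^2$ and
\begin{equation}\label{eq:last}
\sigma_1^2\le\E[p_1^2\mid\mathcal G_1]\le v_2m_2 .
\end{equation}
That term is therefore at most $4n_i^2\,\E\zeta_2\ell_2$. In a cell of size one, $\xi_k=\tilde u_k$ and $\tilde e_k=0$. Summing over cells and averaging over labels gives
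\[
\Big|\E M^2-\E\sum_k(\tilde u_k^2+\tilde e_k^2)\Big|\le C\cE .
\]
With \eqref{eq:V}, \eqref{eq:tilde} and \eqref{eq:center}, this bounds $|\E M^2-s^2|$.

By the conditional centering of $\xi_k$ and \eqref{eq:M},
\[
\E\sum_k\xi_kD_k=\E M(M-B)=\E M^2-\E\sum_k\xi_k\nabla_kB .
\]
The last sum is $O(\cE)$ by \eqref{eq:gradB} and Lemma~\ref{lem:edge}.

Finally, Lemma~\ref{lem:jack}(b) and \eqref{eq:hardy} give
\[
\sum_kD_k^2\le C\sum_k(u_k^2+e_k^2)+C\sum_{k:\,Y_k=2}a_k^2(1-\delta_k)W_k^2\hat m_k^2 .
\]
By \eqref{eq:V} and \eqref{eq:center}, the first sum on the right has mean at most $s^2+C(\Lambda+\cE)$. In the notation of \eqref{eq:last}, $\hat m_2\le p_1$. So the second sum has mean at most $\E\sum_k\zeta_k\ell_k\le C\cE$.
\end{proof}

Put $g_j=|\xi_j|+|D_j|$, which is a regular array, and $Q=\sum_jg_j^2$.

\begin{lem}\label{lem:stein}
Let $s=1$ and $\Lambda+\cE\le\varepsilon\le1$. Let $R$ be a random variable with $\E|R|\le C$. Suppose that, for every $1$-Lipschitz $\varphi$ with $|\varphi|\le1$,
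\begin{equation}\label{eq:approx}
\Big|\E R\varphi(R)-\E\sum_j\xi_j\{\varphi(R)-\varphi(R-D_j)\}\Big|\le C\varepsilon .
\end{equation}
Then $\sup_x|\P\{R\le x\}-\Phi(x)|\le C\varepsilon$.
\end{lem}

\begin{proof}
Lemmas~\ref{lem:quad} and \ref{lem:mom} give
\begin{equation}\label{eq:Q}
\E Q\le C,\qquad\Var Q\le C\Lambda^2,\qquad\E\Big|\sum_j\xi_jD_j-1\Big|\le C\varepsilon .
\end{equation}
By the Cauchy--Schwarz inequality, $\E\sum_jg_j^3\le C\varepsilon$.

\emph{Step 1: a deterministic majorant.} Let $\Gamma(r)=\sum_jg_j^21\{g_j\ge r\}$ and $\Gamma_t=\sum_j(g_j-t)_+^2$. Lemma~\ref{lem:quad} gives $\Var\Gamma_t\le C\varepsilon^2$ for all $t\ge0$. Define
\[
\Xi=|Q-\E Q|+\sum_jg_j^4+4\sum_{t\in\{1/2,1/4,\dots\}}\big(\Gamma_t-\E\Gamma_t-\varepsilon t^{-1/2}\big)_+ .
\]
The term with index $t$ has mean at most $\Var\Gamma_t/(\varepsilon t^{-1/2})\le C\varepsilon t^{1/2}$. Hence $\E\Xi\le C\varepsilon$.

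We have $\Gamma(r)\le Q$ always, $\Gamma(r)\le4\Gamma_t$ for $2t\le r<4t$, and $\Gamma(r)\le\sum_jg_j^4$ for $r\ge1$. Thus, for all $r\ge0$,
\[
\Gamma(r)\le\bar\Gamma(r)+\Xi,\qquad
\bar\Gamma(r):=\min\{\E Q,\ 4\E\Gamma_{r/4}+8\varepsilon r^{-1/2}\}\,1\{r<1\}.
\]
The function $\bar\Gamma$ is nonincreasing, $\bar\Gamma(0)\le C$, and $\int_0^\infty\bar\Gamma\le C\E\sum_jg_j^3+16\varepsilon\le C\varepsilon$.

\emph{Step 2: the Stein identity.} Suppose in addition that $\varphi'$ has a left-continuous version of total variation at most $3$, with variation measure $|\mathrm d\varphi'|$. Then
\[
|\varphi(R)-\varphi(R-D_j)-D_j\varphi'(R)|\le g_j\int1\{|R-y|\le g_j\}\,|\mathrm d\varphi'|(y).
\]
By \eqref{eq:approx}, \eqref{eq:Q} and Step 1,
\begin{equation}\label{eq:stein}
|\E\{\varphi'(R)-R\varphi(R)\}|\le C\varepsilon+\int\E\bar\Gamma(|R-y|)\,|\mathrm d\varphi'|(y).
\end{equation}

\emph{Step 3: concentration.} Let $\mathcal Q(t)=\sup_y\P\{|R-y|\le t\}$. For $0<t\le1$, take $\varphi'(r)=(1-|r-y_0|/(2t))_+$ and $\varphi(y_0)=0$, so that $|\varphi|\le t$. The integral in \eqref{eq:stein} equals
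\[
\frac1{2t}\int_{\mathbb R}\bar\Gamma(|r|)\,\P\{|R-r-y_0|\le2t\}\dd r\le\frac{C\varepsilon}t\mathcal Q(t).
\]
Hence $\mathcal Q(t)/2\le Ct+C\varepsilon+C\varepsilon\mathcal Q(t)/t$. Choose $t$ to be a sufficiently large absolute multiple of $\varepsilon$; if this exceeds $1$, the lemma is trivial. Then $\mathcal Q(t)\le C\varepsilon$, and covering by intervals gives $\mathcal Q(r)\le C(r+\varepsilon)$ for all $r\ge0$. Integrating over the level sets of $\bar\Gamma$, we find
\[
\sup_y\E\bar\Gamma(|R-y|)\le C\int_0^\infty\bar\Gamma+C\varepsilon\bar\Gamma(0)\le C\varepsilon .
\]

\emph{Step 4: conclusion.} Let $\varphi$ be the bounded solution of $\varphi'(r)-r\varphi(r)=1\{r\le x\}-\Phi(x)$. By \cite[Lemma 2.3]{cgs}, $|\varphi|\le1$, $|\varphi'|\le1$, and $r\varphi(r)$ is increasing with values in $[-1,1]$. So $\varphi'$ has total variation at most $3$, and \eqref{eq:stein} completes the proof.
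\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:core}]
Rescale time so that $s=1$. We may assume that $\varepsilon:=(1+|c|)\Lambda+\cE\le1$. By \eqref{eq:M},
\[
F^\circ:=F-c=M-(N-\E N),\qquad N=B+\vartheta\hat A .
\]
By \eqref{eq:gradB} and Lemma~\ref{lem:edge}, $\Var N\le C\varepsilon$. Hence $\E(F^\circ)^2\le C$.

Let $V$ be $\hat s^2$ or $\hat s_\Gr^2/s_\Gr^2$, and note that $s_\Gr^2\ge1/2$. Then $\E V=1$, and $[\nabla V]_2\le C\Lambda$ by Lemma~\ref{lem:quad}. Let $\bar V$ be $V$ clipped to $[1/4,4]$, and let $\bar F$ be $F^\circ$ clipped to $[-\varepsilon^{-1/2},\varepsilon^{-1/2}]$. Put
\[
\eta=\bar V^{-1/2}-1,\qquad R=F^\circ+(\bar F+c)\eta .
\]
Then $|\eta|,|\eta^{(j)}|\le1$ and $\E\eta^2+[\nabla\eta]_2^2\le C\Lambda^2$. By Chebyshev's inequality, $V\ge1/4$ and $R=F/\sqrt V-c$ outside an event of probability $C\varepsilon$. Also $\E|(\bar F+c)\eta|\le C\varepsilon$, so $\E|R|\le C$. It remains to verify \eqref{eq:approx}.

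By Lemma~\ref{lem:mart},
\begin{equation}\label{eq:ibp}
\E R\varphi(R)=\E\sum_j\xi_j\{\varphi(R)-\varphi(R^{(j)})\}-\Cov(N,\varphi(R))+O(\varepsilon).
\end{equation}
We have $\nabla_jF=D_j-\vartheta\nabla_j\hat A$ and $|\nabla_j\bar F|\le|\nabla_jF|$. Hence
\begin{equation}\label{eq:gradR}
|\nabla_jR-D_j|\le Ch_j+(|\bar F|+|c|)|\nabla_j\eta|+|\eta^{(j)}||D_j| .
\end{equation}
Multiply by $|\xi_j|$, sum, and take expectations. The first term contributes $O(\cE)$ by Lemma~\ref{lem:edge}. For the second, \eqref{eq:Q} gives
\[
\E\bar F^2Q\le\E(F^\circ)^2\,\E Q+\varepsilon^{-1}\E|Q-\E Q|\le C,
\]
so its contribution is at most $\{\E(|\bar F|+|c|)^2Q\}^{1/2}[\nabla\eta]_2\le C(1+|c|)\Lambda$. The third contributes at most $\E|\eta|Q+[g]_4^2[\nabla\eta]_2\le C\Lambda$. We may therefore replace $R^{(j)}$ by $R-D_j$ in \eqref{eq:ibp}, at a cost of $C\varepsilon$.

For the covariance, write $N-\E N=\sum_jN_j$, where $N_j$ are the martingale differences obtained by revealing the $O_j$ in index order. Each $N_j$ is centered given all individuals other than $j$, so
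\[
\Cov(N,\varphi(R))=\E\sum_jN_j\nabla_j\varphi(R).
\]
Each $N_j$ is also a conditional expectation of $\nabla_jN-\E[\nabla_jN\mid O_k,\,k\ne j]$. Thus $[(N_j)]_{4/3}\le C[h]_{4/3}$, while $[(N_j)]_2^2=\Var N\le C\varepsilon$. By \eqref{eq:gradR} and Lemma~\ref{lem:edge},
\[
|\Cov(N,\varphi(R))|\le C[h]_{4/3}\big([\ell]_4+[h]_4\big)+C(\varepsilon^{-1/2}+|c|)\sqrt\varepsilon\,\Lambda\le C\varepsilon .
\]
This proves \eqref{eq:approx}, and Lemma~\ref{lem:stein} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Theorem~\ref{thm:core} with $\vartheta=0$ gives \eqref{eq:main} and its Greenwood version. For \eqref{eq:BE}, take $\Delta_0=\Delta$, so that $|c|\le b$, and note that we may assume $L+b\le1$. Finally, $\rho_k-1\le1/(Y_k-1)$ and there are at most $2d$ cells. Hence
\[
0\le\hat s^2-\hat s_\Gr^2\le\sum_k\ell_k^2/Y_k\le2\sqrt d\,\|\ell\|_4^2 .\qedhere
\]
\end{proof}

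\begin{proof}[Proof of Theorem~\ref{thm:honest}]
Take $\vartheta=2$ and $\Delta_0=\Delta$. Since the populations can be exchanged, it suffices to bound $\P\{F>x_\alpha\hat s\}$. We have $-3\bar\beta\le\E F\le-\bar\beta$. We may assume $\max(s,s_0)>0$. Rescale time so that $\max(s^2,\E M^2)=1$. As $\E M^2\ge s_0^2$, it is enough to prove the bound $\alpha/2+C_\alpha\Lambda$. For this we may assume that $\Lambda$ is small in terms of $\alpha$.

By \eqref{eq:gradB} and Lemma~\ref{lem:edge}, $\Var F\le2+C\cE\le C(1+\bar\beta)$. If $\bar\beta$ exceeds a large constant depending on $\alpha$, Chebyshev's inequality gives $\P\{F>0\}\le\alpha/2$.

Otherwise $\Lambda+\cE$ is small, so $1/2\le s^2\le1$ by Lemma~\ref{lem:mom}. Considering separately the cases $\bar\beta\le\sqrt\Lambda$ and $\bar\beta>\sqrt\Lambda$ shows that
\begin{equation}\label{eq:young}
(\bar\beta\Lambda)^{2/3}\le\Lambda+\bar\beta\sqrt\Lambda .
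\end{equation}
Theorem~\ref{thm:core} now gives
\[
\P\{F>x_\alpha\hat s\}\le1-\Phi(x_\alpha+\bar\beta)+C_\alpha\big(\Lambda+\bar\beta\sqrt\Lambda\big).
\]
On this bounded range of $\bar\beta$, we have $1-\Phi(x_\alpha+\bar\beta)\le\alpha/2-\bar\beta/C_\alpha$. For small $\Lambda$ the negative term absorbs $C_\alpha\bar\beta\sqrt\Lambda$.
\end{proof}

\section{Computation of the explicit bounds}\label{s:comp}

\begin{proof}[Proof of Corollary~\ref{cor:explicit}]
Condition on the labels and on $O_k$, fix $t$, and drop the population superscripts. Let $t_*$ be the earlier of $t$ and the censoring time of $k$, read on the new clock. The probability $G_*$ that an independent censoring time exceeds $t_*$ is at least $\max(G_{z,t},u)$. Here $u$ is the probability of exceeding the censoring time of $k$; given the labels alone, it is uniform on $(0,1)$.

The integrand in \eqref{eq:lev} for $k$ is at most $\prod(1+1/Y_l')$. The product is over the other members censored before $t_*$, and $Y_l'$ is the number at risk excluding $k$. Their censoring counting process has compensator $\int Y'\dd\Lambda^{\rm cens}$, where $\Lambda^{\rm cens}$ is the continuous cumulative censoring hazard. The stochastic exponential
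\[
\prod(1+4/Y_l')\,\exp\Big(-4\int1\{Y'>0\}\dd\Lambda^{\rm cens}\Big)
\]
is therefore a nonnegative local martingale. It follows that $\E\prod(1+4/Y_l')\le G_*^{-4}$.

The $Y_l'$ are distinct, and $\prod_{y\ge1}(1+1/y)^4/(1+4/y)=24$, with every factor at least $1$. So the integrand has conditional fourth moment at most $24G_*^{-4}$. It is also at most $n_i$. Minkowski's inequality gives $\E\ell_k^4\le24\,\Omega_i/n_i^4$, and hence $\Lambda\le5\Lambda_0$.

The weight of the last member of a cell is at most the size $y$ of the cell. So the cell contributes at most $(y/n_i)\int_0^\tau1\{\text{all its }X_j\le t\}\dd t$ to $|B_i|$. Taking expectations gives \eqref{eq:bias}.

For the last claim we may assume that $\Lambda_0/s_0^2+(\beta_1+\beta_2)/s_0$ is small. Then $s^2\ge s_0^2/2$ by Lemmas~\ref{lem:mart} and \ref{lem:mom}, and \eqref{eq:BE} applies.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:stagger}]
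(i) The inner integral in $\Omega_i$ is at most $\gamma^{-1}(1+\log(1/u))$. Thus $\Omega_i\le C$ and $\Lambda\le Cn^{-3/2}$, while $s_0^2\ge\kappa/n$. Theorem~\ref{thm:honest} gives the coverage. By \eqref{eq:V}, $s^2\le2\E\sum_k\ell_k^2\le C/n$. By Lemmas~\ref{lem:mart} and \ref{lem:mom},
\[
s^2\ge\kappa/n-C(n^{-3/2}+\beta^{2/3}/n).
\]
For small $\beta$ and $1/n$ we therefore have $s\asymp n^{-1/2}$, $L\le Cn^{-1/2}$ and $bL\le C\beta$. The remaining claims follow from \eqref{eq:main}, since $|c|L\le bL$ when $\Delta_0=\Delta$.

(ii) By \eqref{eq:bias},
\[
\beta_i\le\sum_zq_z\int_0^1e^{-(n_i-1)q_z\gamma^2t^\nu}\dd t\le Cn_i^{-1/\nu}\sum_zq_z^{1-1/\nu}\le C(d/n_i)^{1/\nu}.
\]
For $\nu>1$, the inner integral in $\Omega_i$ is at most $C\max(u,1/n_i)^{1/\nu-1}$. Hence
\[
\Omega_i\le Cn_i^{2-2/\nu}\int_0^1u^{2/\nu-2}\dd u\le Cn_i^{2-2/\nu}.
\]
By (i), the final bound also holds for $\nu=1$. Now apply Corollary~\ref{cor:explicit}.
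\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Write $\chi=\sum_zq_z(1-\gamma q_z)^{n-1}$.

\emph{Upper bound.} In a given cell, let $t_z=\min(1,\inf\{t:S_{z,t}=0\})$. Then $\P\{X\ge t_z\mid Z=z\}\ge\gamma$. Censoring times in $[t_z,1)$ can be moved to $1$ without changing the data. So we may assume $G_{z,t}\ge\gamma$ for $t<1$, and then $\Omega_i\le\gamma^{-4}$. A cell contributes to $B_i$ only if all its members have $X_j<t_z$. As in the proof of \eqref{eq:bias}, this gives $\beta_i\le\chi$. Corollary~\ref{cor:explicit} gives the upper bound.

\emph{Lower bound.} In every cell let $T$ equal $1/3$ or $2/3$ with equal probabilities. If all censoring times equal $1$, symmetry gives
\[
\cD\ge\P\{\hat\Delta\le0\}-\tfrac12=\tfrac12\binom{2n}n4^{-n}\ge\frac1{4\sqrt n}.
\]
This also settles the case of bounded $n$.

Next, move the censoring time in population 1 to $1/2$ with probability $1-2\gamma$. This pair is in $\mathcal P(q)$, with $\kappa_i=1/36$ and $\beta_2=0$. A cell of population 1 with no observed event at $2/3$ contributes to $|B_1|$ its number of censored members divided by $3n$. Other cells contribute nothing. Hence $\beta_1=(1-2\gamma)\chi/6$.

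We have $\Var\hat\Delta\le[D]_2^2\le C/n$. If $\sqrt n\chi$ exceeds a large constant, Chebyshev's inequality gives $\P\{\hat\Delta\le0\}\le1/4$, so $\cD\ge1/4$. Otherwise, for large $n$, Corollary~\ref{cor:stagger}(i) gives $c=b\asymp\sqrt n\chi$ when $\Delta_0=\Delta=0$. By \eqref{eq:main} at $x=0$ and the elementary inequality \eqref{eq:young},
\[
\cD\ge\tfrac12-\Phi(-b)-C\big(L+b\sqrt L\big)\ge\sqrt n\chi/C-Cn^{-1/2}.
\]
Together with the first example, this proves the lower bound.

\emph{The Greenwood estimator.} Keep the same event times. In both populations let the censoring time be $0$ or $1$ with equal probabilities. Then $\kappa_i=1/72$, and the follow-up condition holds with $\gamma=1/4$. Thus $\beta_1=\beta_2\le(1-1/(4d))^{n-1}\le1/n$, so $s\asymp n^{-1/2}$ and $\cD\le Cn^{-1/2}$.

Consider a cell with $y$ members, of whom $k\ge2$ are uncensored. At each event, $W_j=y/k$ and $U_j=y(y-1)/\{k(k-1)\}$. The sum $\sum_j\delta_j(1-1/Y_j)(v_j-\hat m_j)^2$ is the sum of squares of the $k$ observed values about their mean, and has conditional expectation $(k-1)/36$. The conditional mean contribution of the cell to $\hat s^2-\hat s_\Gr^2$ is therefore
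\[
\frac{y(y-k)}{36\,k^2n^2}.
\]
Both $k$ and $y-k$ are binomial with mean $n/(2d)\ge4\log n$. For large $n$ the contribution is thus at least $1/(Cn^2)$ with probability at least $1/2$. Summing over cells gives $1-s_\Gr/s\ge d/(Cn)$. The Greenwood version of \eqref{eq:main} at $x=1$ completes the proof.
\end{proof}

\end{document}
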